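\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assu}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\DeclareMathOperator{\sd}{sd}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}

\begin{document}

\title{An Elementary Proof of Bootstrap Validity in Compound Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decisions about many noisily measured units often depend on conditional means of unit-level effects, which are uncertain because the distribution of effects is unknown. Petrou-Zeniou (2026) constructs a simultaneous confidence band for these conditional means, and establishes its validity through entropy bounds, envelope bounds, and couplings for empirical processes. This paper gives a short, self-contained proof of that theorem. A single orthogonal expansion shows that the test statistic is, up to a negligible error, a seminorm of a standardized sum in about $n^{2/11}$ dimensions. Lindeberg's swapping argument and a dilation then complete the proof, with no use of empirical process theory. The argument needs four derivatives of the effect density, rather than H\"older smoothness of order greater than nine.
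\end{abstract}

\section{Introduction}

In a compound decision problem, a policymaker acts on many units at once and sees only a noisy estimate of each unit's effect. The housing experiment of Bergman et al.\ (2024) is an example: neighborhoods are recommended to families on the basis of estimated economic mobility. An oracle who knew the distribution of mobility would rank neighborhoods by their conditional mean mobility given the estimates. A researcher who wants to learn this ranking therefore needs a confidence band that covers all of the conditional means together.

Petrou-Zeniou (2026), henceforth PZ, builds such a band by combining the affine minimax estimators of Donoho (1994) and Ignatiadis and Wager (2022) with step-down testing (Romano and Wolf 2005, Romano and Shaikh 2010). The main result of PZ, theorem 4.1, is that the band is uniformly asymptotically valid when its critical values come from a multiplier bootstrap. The obstacle is studentization. Each studentized statistic is built from $\sqrt n$ times a difference of likelihood ratios, so the relevant class of functions grows with $n$. PZ handles this class in eleven lemmas. They bound its H\"older norms and entropy, bound its envelope by interpolation and Mehler's formula, and then apply and extend the coupling and anti-concentration theory of Chernozhukov et al.\ (2014, 2016). I know of no other proof.

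This paper proves the same theorem from three elementary lemmas. The idea is to expand every statistic in one basis and to split the expansion into a head and a tail. The factor $\sqrt n$ does no harm in the tail, because the coefficients decay quickly, and Cauchy--Schwarz bounds all of the tails at once. The factor does not appear in the head at all. Once the finitely many leading basis functions are standardized, the length of a coefficient vector is a standard deviation, and studentization keeps this of order one. What remains is to compare a finite-dimensional sum, and its bootstrap version, with a standard Gaussian vector. I do this directly. Apart from textbook properties of Hermite and Legendre polynomials, the proof quotes no outside result.

My argument draws on several earlier ideas. The normalized form of the statistics, the comparison of variances through bounded likelihood ratios, and the division of mixture densities by the noise density all come from PZ, whose envelope bound also uses Hermite polynomials. Hermite expansions are a standard tool for Gaussian mixtures (see e.g.\ Wu and Yang 2020, Jung and Gao 2026, Zhang and Volgushev 2026). Closest to lemma \ref{lem:reduction} is the work of Han et al.\ (2026), who use a low-degree Hermite approximation of a rescaled density error to count the atoms of the nonparametric maximum likelihood estimator. Analyzing a multiplier bootstrap by Gaussian approximation and covariance comparison in growing dimension is also a familiar strategy (e.g.\ Spokoiny and Zhilova 2015).\footnote{Giessing (2023) gives general Gaussian approximations for suprema that avoid entropy conditions. These are stated in terms of an envelope, which in the present problem would still have to be bounded.}

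I claim no novelty for the two probabilistic lemmas, whose proofs are included to keep the paper self-contained. Lemma \ref{lem:gaussian} uses the method of Lindeberg (1922), with smoothing supplied by the Gaussian summands as in Bolthausen (1982). Gallou\"et et al.\ (2018) and Rai\v{c} (2018) obtain bounds of this kind by Stein's method. Lemma \ref{lem:anti} is a crude substitute for the Gaussian surface area bound of Ball (1993). The contribution is the reduction in lemma \ref{lem:reduction}, which makes these simple tools sufficient.

Section \ref{sec:setup} describes the model. Section \ref{sec:methods} recalls the procedure and states the theorem, and section \ref{sec:conclusion} offers closing comments. Appendix \ref{app:proofs} gives the complete proof.

\section{Setup and Notation}
\label{sec:setup}

The setting is that of PZ. For $i=1,\ldots,n$, the researcher observes $Z_i:=(\hat\theta_i,\sigma_i)$, where
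\[
\hat\theta_i\mid\theta_i,\sigma_i\overset{ind}{\sim}\calN(\theta_i,\sigma_i^2)~,\qquad(\theta_i,\sigma_i)\overset{iid}{\sim}G~.
\]
The distribution $G$ belongs to a known convex class $\calG$. It has a density $g_G$ on $\Theta\times\calS$, where $\Theta=[-M,M]$ and $\calS=[\underline s,\bar s]$ with $0<\underline s<\bar s<\infty$. Writing $\varphi_s$ for the $\calN(0,s^2)$ density, the law $P_G$ of $Z_i$ has density
\[
f_G(t,s):=\int_\Theta\varphi_s(t-\theta)g_G(\theta,s)\,d\theta~.
\]
The object of interest is $\mu_G(t,s):=\bbE_G(\theta_i\mid\hat\theta_i=t,\sigma_i=s)$. For $\gamma=(c,t,s)$ in $\Gamma:=\bbR^2\times\calS$, the hypothesis $\mu_G(t,s)=c$ holds exactly when
\[
L_\gamma(G):=\int_\Theta(\theta-c)\,\varphi_1\Big(\frac{t-\theta}{s}\Big)g_G(\theta,s)\,d\theta
\]
vanishes. The set of true hypotheses, $\Gamma(G):=\{\gamma:L_\gamma(G)=0\}$, is thus the graph of $\mu_G$.

For a function $v$ of one observation, $P_Gv$ and $\sd_G(v)$ are its mean and standard deviation under $P_G$, and $P_nv$ is its sample mean. Given standard normal multipliers $\xi_i$, independent of each other and of everything else, let
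\[
\bbG_nv:=\sqrt n(P_nv-P_Gv)~,\qquad\bbG_n^\xi v:=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\big(v(Z_i)-P_nv\big)~.
\]
The symbols $\bbP_\xi$ and $\bbE_\xi$ refer to integration over the multipliers alone, and $|\cdot|$ is the Euclidean norm.

\section{Methods}
\label{sec:methods}

\subsection{Test Statistics and the Step-down Procedure}

Let $H\in\calG$ be a pilot estimate of $G$. For each $\gamma$, let $G_\gamma^+$ and $G_\gamma^-$ solve the modulus problem
\[
\omega_\gamma(\delta):=\sup_{G^+,G^-\in\calG}\left\{L_\gamma(G^+)-L_\gamma(G^-):\int\frac{(f_{G^+}-f_{G^-})^2}{f_H}\le\frac{\delta^2}{n}\right\}
\]
at a tuning value $\delta=\delta_\gamma$. I suppress the dependence of these objects on $n$. PZ estimates $L_\gamma(G)$ by $P_nQ_\gamma$, where
\begin{equation}
\label{eq:psi}
Q_\gamma=\hat\sigma_\gamma\psi_\gamma+\text{constant}~,\qquad
\hat\sigma_\gamma:=\sqrt n\,\omega_\gamma'(\delta_\gamma)~,\qquad
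\psi_\gamma:=\frac{\sqrt n}{\delta_\gamma}\cdot\frac{f_{G_\gamma^+}-f_{G_\gamma^-}}{f_H}~.
\end{equation}
The constant is chosen to minimize the worst-case bias $\bar B_\gamma:=\sup_{G\in\calG}|P_GQ_\gamma-L_\gamma(G)|$, and its value plays no role below. Studentizing by $\hat\sigma_\gamma$ turns $\bbG_nQ_\gamma$ into $\bbG_n\psi_\gamma$, and similarly for the bootstrap. For $\Gamma'\subseteq\Gamma$ and a fixed $\alpha\in(0,1)$, the supremum statistics and the critical value are therefore
\begin{gather*}
T_n(\Gamma'):=\sup_{\gamma\in\Gamma'}|\bbG_n\psi_\gamma|~,\qquad
T_n^\xi(\Gamma'):=\sup_{\gamma\in\Gamma'}|\bbG_n^\xi\psi_\gamma|~,\\
\hat c_n(\Gamma'):=\inf\big\{x\ge0:\bbP_\xi(T_n^\xi(\Gamma')\le x)\ge1-\alpha\big\}~.
\end{gather*}

\begin{algorithm}[PZ]
Starting from $\Gamma_0:=\Gamma$, compute
\[
\Gamma_k:=\big\{\gamma\in\Gamma_{k-1}:|P_nQ_\gamma|\le\bar B_\gamma+\hat c_n(\Gamma_{k-1})\,\hat\sigma_\gamma/\sqrt n\big\}~,\qquad k=1,2,\ldots
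\]
Report $\widehat{CS}(t,s):=\{c:(c,t,s)\in\bigcap_k\Gamma_k\}$. If the iteration stabilizes, the intersection is its terminal set.
\end{algorithm}

\subsection{Asymptotic Validity}

\begin{assu}
\label{assu:smooth}
There is a $K<\infty$ such that, for all $G\in\calG$ and $\theta\in\Theta$, the function $g_G(\theta,\cdot)$ takes values in $[1/K,K]$ and has four continuous derivatives on $\calS$, each bounded by $K$ in absolute value.
\end{assu}

\begin{assu}
\label{assu:binding}
There is a $\underline\delta>0$ such that, for all $n$ and $\gamma$, $\delta_\gamma\ge\underline\delta$ and the constraint in the modulus problem binds at $(G_\gamma^+,G_\gamma^-)$. The latter condition is the same as $P_H\psi_\gamma^2=1$.
\end{assu}

\begin{assu}
\label{assu:pilot}
The pilot $H$ and the pairs $(G_\gamma^+,G_\gamma^-)$ computed from it are independent of $(Z_1,\ldots,Z_n)$.
\end{assu}

\begin{theorem}
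\label{thm:main}
Under assumptions \ref{assu:smooth}--\ref{assu:pilot}:
\begin{enumerate}
\item[(i)] $\sup_{G\in\calG}\big|\bbP_G\big(T_n(\Gamma(G))>\hat c_n(\Gamma(G))\big)-\alpha\big|\to0$ as $n\to\infty$;
\item[(ii)] $\hat c_n(\Gamma')\le\hat c_n(\Gamma'')$ whenever $\Gamma'\subseteq\Gamma''\subseteq\Gamma$;
\item[(iii)] $\liminf_{n\to\infty}\inf_{G\in\calG}\bbP_G\big(\mu_G(t,s)\in\widehat{CS}(t,s)\text{ for all }(t,s)\in\bbR\times\calS\big)\ge1-\alpha$.
\end{enumerate}
\end{theorem}

\begin{rem}[Relation to the Original Statement]
Theorem \ref{thm:main} contains theorem 4.1 of PZ. Parts (i) and (ii) give the validity and monotonicity of critical values asserted there, and part (iii) is the coverage claim. Assumption D.1 of PZ writes $g_G$ as a product of four factors. Each lies between two positive constants and is uniformly H\"older in $s$ of order $B>9$, so the product rule gives assumption \ref{assu:smooth}. Assumption \ref{assu:binding} is assumption D.2 of PZ without its upper bound on $\delta_\gamma$, and assumption \ref{assu:pilot} is assumption D.3.
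\end{rem}

The proof, in appendix \ref{app:proofs}, has three parts. I describe them here up to factors $n^{o(1)}$. Lemma \ref{lem:reduction} keeps $o(\log n)$ Hermite polynomials in $\hat\theta/\sigma$ and $J$ Legendre polynomials in $\sigma$, which changes both supremum statistics by $\sqrt nJ^{-7/2}$. Lemma \ref{lem:gaussian} replaces the resulting finite-dimensional sums by a standard Gaussian vector, at a cost of $J^2/\sqrt n$. Lemma \ref{lem:anti} shows that errors much smaller than $J^{-1/2}$ do not affect distribution functions. Both errors are this small when $n^{1/6}\ll J\ll n^{1/5}$, and $J=n^{2/11}$ balances them.

\section{Conclusion}
\label{sec:conclusion}

The bootstrap is valid for the band of PZ because all of the studentized statistics lie close to one linear space of moderate dimension. This is a property of Gaussian mixtures, and does not depend on the functionals $L_\gamma$ or on minimaxity: the proof of part (i) uses only the form of $\psi_\gamma$ in \eqref{eq:psi} and its normalization. I have chosen brevity over sharpness at each step, and do not claim that four derivatives are necessary.

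\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. \emph{Discrete and Computational Geometry} 10.
\item Bergman, P., R. Chetty, S. DeLuca, N. Hendren, L. Katz, and C. Palmer (2024). Creating moves to opportunity: Experimental evidence on barriers to neighborhood choice. \emph{American Economic Review} 114.
\item Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Annals of Probability} 10.
\item Chernozhukov, V., D. Chetverikov, and K. Kato (2014). Gaussian approximation of suprema of empirical processes. \emph{Annals of Statistics} 42.
\item Chernozhukov, V., D. Chetverikov, and K. Kato (2016). Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. \emph{Stochastic Processes and their Applications} 126.
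\item Donoho, D. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22.
\item Gallou\"et, T., G. Mijoule, and Y. Swan (2018). Regularity of solutions of the Stein equation and rates in the multivariate central limit theorem. arXiv:1805.01720.
\item Giessing, A. (2023). Gaussian and bootstrap approximations for suprema of empirical processes. arXiv:2309.01307.
\item Han, Y., Y. Shen, and Y. Wu (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.
\item Ignatiadis, N. and S. Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{Journal of the American Statistical Association} 117.
\item Jung, J. and C. Gao (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.
\item Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift} 15.
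\item Petrou-Zeniou, A. (2026). Uncertainty in compound decisions. arXiv:2610.15672.
\item Rai\v{c}, M. (2018). A multivariate central limit theorem for Lipschitz and smooth test functions. arXiv:1812.08268.
\item Romano, J. and A. Shaikh (2010). Inference for the identified set in partially identified econometric models. \emph{Econometrica} 78.
\item Romano, J. and M. Wolf (2005). Exact and approximate stepdown methods for multiple hypothesis testing. \emph{Journal of the American Statistical Association} 100.
\item Spokoiny, V. and M. Zhilova (2015). Bootstrap confidence sets under model misspecification. \emph{Annals of Statistics} 43.
\item Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48.
\item Zhang, Y. and S. Volgushev (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
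\end{list}}

\appendix

\section{Bootstrap Proofs}
\label{app:proofs}

Fix $G\in\calG$ and condition on the pilot objects in assumption \ref{assu:pilot}. The $Z_i$ remain iid from $P_G$, and $\Psi:=\{\psi_\gamma:\gamma\in\Gamma(G)\}$ becomes a fixed nonempty class.\footnote{Each random supremum below is a supremum of continuous functions of $(Z_i,\xi_i)_{i\le n}$, so it is lower semicontinuous and measurable.} The constant $C$ may change from line to line. Both $C$ and the $o(1)$ terms depend only on $K,M,\underline s,\bar s,\underline\delta$, so all bounds are uniform in $G$ and in the pilot.

Assumption \ref{assu:smooth} gives $K^{-2}\le f_G/f_H\le K^2$. Since $\sd_G(v)^2=\min_bP_G(v-b)^2$, it follows that
\begin{equation}
\label{eq:sd}
K^{-1}\sd_H(v)\le\sd_G(v)\le K\sd_H(v)\qquad\text{for every }v~.
\end{equation}
Each $\psi\in\Psi$ has $P_H\psi=0$ and $P_H\psi^2=1$, and hence $1/K\le\sd_G(\psi)\le K$.

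\subsection{Reduction to Finite Dimensions}

\begin{lem}
\label{lem:reduction}
For large $n$ there is a function $X:\bbR\times\calS\to\bbR^d$ with
\[
d\le n^{2/11+o(1)}~,\qquad P_GX=0~,\qquad P_GXX^\top=I_d~,\qquad P_G|X|^4\le n^{6/11+o(1)}~,
\]
and there are vectors $\beta_\psi\in\bbR^d$, such that the remainders $r_\psi:=\psi-\beta_\psi^\top X$ satisfy
\begin{equation}
\label{eq:remainder}
\sup_{\psi\in\Psi}\sd_G(r_\psi)^2+\bbE\sup_{\psi\in\Psi}|\bbG_nr_\psi|^2+\bbE\sup_{\psi\in\Psi}|\bbG_n^\xi r_\psi|^2\le Cn^{-3/11}~.
\end{equation}
\end{lem}

\begin{proof}
\textit{Step 1: Basis.} Use the coordinates $x:=t/s$ and $y:=(2s-\underline s-\bar s)/(\bar s-\underline s)$. Let $\nu$ be the law under which $x$ is standard normal and, independently, $y$ is uniform on $[-1,1]$. For any member $G$ of $\calG$, the density of $P_G$ with respect to $\nu$ is
\begin{equation}
\label{eq:w}
w_G=(\bar s-\underline s)\int_\Theta e^{x\theta/s-(\theta/s)^2/2}\,g_G(\theta,s)\,d\theta~,\qquad\text{so that}\qquad|\log w_G|\le C(1+|x|)~.
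\end{equation}

Let $h_j(x)$ and $e_l(y)$, $j,l\ge0$, be the Hermite and Legendre polynomials, scaled to be orthonormal under $\nu$. I use the standard facts
\begin{equation}
\label{eq:facts}
e^{xz-z^2/2}=\sum_j\frac{z^j}{\sqrt{j!}}\,h_j(x)~,\qquad e_l^2\le2l+1~,\qquad De_l=l(l+1)e_l~.
\end{equation}
Here $Db:=-((1-y^2)b')'$, an operator that is symmetric on $C^2[-1,1]$ by integration by parts. For standard normal $\zeta$ one has $e^{xz-z^2/2}=\bbE e^{z(x+\mathrm i\zeta)}$, so $h_j(x)=\bbE(x+\mathrm i\zeta)^j/\sqrt{j!}$. Jensen's inequality and the multinomial theorem then give
\[
\nu(h_j^8)\le\frac{\bbE(\chi_2^2)^{4j}}{(j!)^4}=2^{4j}\frac{(4j)!}{(j!)^4}\le8^{4j}\le3^{8j}~.
\]
Let $p\in\{2,4\}$, and let $W$ be $w_H$ or $w_G/w_H^p$. By \eqref{eq:w}, $W\le e^{C(1+|x|)}$, so Cauchy--Schwarz in $x$ yields
\begin{equation}
\label{eq:weighted}
\nu(h_j^p\,b^p\,W)\le C\,3^{pj}\,\nu(b^p)\qquad\text{for every function }b(y)~.
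\end{equation}
In particular, the functions $u_{jl}:=h_je_l/w_H$ satisfy
\begin{equation}
\label{eq:moments}
P_Gu_{jl}^2\le C\,9^j~,\qquad P_Gu_{jl}^4\le C\,81^j(2l+1)~.
\end{equation}

\textit{Step 2: Expansion.} Fix $\psi=\psi_\gamma\in\Psi$. Inserting the generating function from \eqref{eq:facts} into \eqref{eq:w} gives
\[
\psi\,w_H=\sum_jh_j(x)b_j(y)~,\qquad
b_j:=\frac{\sqrt n\,(\bar s-\underline s)}{\delta_\gamma\sqrt{j!}}\int_\Theta(\theta/s)^j\big(g_{G_\gamma^+}-g_{G_\gamma^-}\big)(\theta,s)\,d\theta~.
\]
By assumptions \ref{assu:smooth} and \ref{assu:binding}, $b_j$ and its first four derivatives are bounded by $C^{j+1}\sqrt{n/j!}$. Let $a_{jl}:=\nu(b_je_l)$. Note that $a_{00}=0$, because both densities integrate to one. The Legendre coefficients of $D^2b_j$ are $l^2(l+1)^2a_{jl}$, so Bessel's inequality for $b_j$ and $D^2b_j$ gives
\[
\sum_l(1+l)^8a_{jl}^2\le n\,C^{j+1}/j!~.
\]
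Since $e_l^2\le2l+1$, the Legendre series of $b_j$ therefore converges uniformly to $b_j$. Multiplying the last bound by $\sqrt{j!}$ and summing over $j$, I obtain
\begin{equation}
\label{eq:ellipsoid}
\psi=\sum_j\sum_la_{jl}u_{jl}~,\qquad\sum_{j,l}\frac{a_{jl}^2}{\lambda_{jl}}\le Cn~,\qquad\text{where }\lambda_{jl}:=\frac1{\sqrt{j!}\,(1+l)^8}~.
\end{equation}

\textit{Step 3: The tail.} Let $J:=\lceil n^{2/11}\rceil$ and $m:=\lceil\log n/\sqrt{\log\log n}\rceil$. Then $C^m=n^{o(1)}$, while $m!$ grows faster than any power of $n$. Let $\calT:=\{(j,l):j\ge m\text{ or }l\ge J\}$, and let $\Lambda$ be any of the three linear maps $v\mapsto v(Z_1)$, $\bbG_n$, and $\bbG_n^\xi$. Each satisfies $\bbE(\Lambda v)^2\le P_Gv^2$. Each may also be applied to the series in \eqref{eq:ellipsoid} term by term, since $\sum|a_{jl}u_{jl}|$ is dominated by the single function $(Cn\sum\lambda_{jl}u_{jl}^2)^{1/2}\in L^2(P_G)$. Cauchy--Schwarz, \eqref{eq:ellipsoid}, and \eqref{eq:moments} now give
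\begin{equation}
\label{eq:tail}
\bbE\sup_{\psi\in\Psi}\Big|\Lambda\sum_\calT a_{jl}u_{jl}\Big|^2
\le Cn\sum_\calT\lambda_{jl}\,\bbE(\Lambda u_{jl})^2
\le Cn\Big(J^{-7}+\frac{9^m}{\sqrt{m!}}\Big)\le Cn^{-3/11}~.
\end{equation}

\textit{Step 4: The head.} Let $\calI:=\{(j,l):j<m,\ l<J\}\setminus\{(0,0)\}$, and let $U:=(u_{jl})_\calI$, which has dimension $d=mJ-1$. Write $\Sigma$ for its covariance matrix under $P_G$. To bound $\Sigma$ from below, take a unit vector $z\in\bbR^d$ and put $v:=\sum_\calI z_{jl}h_je_l=w_H\,z^\top U$. Orthonormality gives $P_H(z^\top U)=\nu(v)=0$ and $\nu(v^2)=1$. The triangle inequality over $j<m$ and \eqref{eq:weighted} give $(P_Hv^2)^{1/2}\le C3^m$. Hence, by Cauchy--Schwarz and \eqref{eq:sd},
\[
1=\nu(v^2)=P_H(v\cdot z^\top U)\le C3^m\sd_H(z^\top U)\le C3^m(z^\top\Sigma z)^{1/2}~.
\]
Thus $\Sigma^{-1/2}$ exists and has operator norm at most $C3^m$. Set $X:=\Sigma^{-1/2}(U-P_GU)$. By \eqref{eq:moments},
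\[
P_G|X|^4\le C\,81^m\,d\sum_\calI P_Gu_{jl}^4\le C\,81^{2m}d^2J=n^{6/11+o(1)}~.
\]
Finally, set $\beta_\psi:=\Sigma^{1/2}(a_{jl})_\calI$. Since $a_{00}=0$, the remainder $r_\psi$ differs from $\sum_\calT a_{jl}u_{jl}$ by a constant. Constants do not affect the left side of \eqref{eq:remainder}, so that bound follows from \eqref{eq:tail}.
\end{proof}

\subsection{Gaussian and Multiplier Bootstrap Approximation}

From here on, $Y$ is a standard normal vector in $\bbR^d$, independent of everything else.

\begin{lem}
\label{lem:gaussian}
Let $X_1,\ldots,X_n$, $n\ge2$, be iid in $\bbR^d$ with mean zero, identity covariance, and $\kappa:=\bbE|X_1|^4<\infty$. Let $\bar X$ be their average, $S:=n^{-1/2}\sum_iX_i$, and $S^\xi:=n^{-1/2}\sum_i\xi_i(X_i-\bar X)$. There is an absolute constant $C$ such that every $1$-Lipschitz $q:\bbR^d\to\bbR$ satisfies
\[
|\bbE q(S)-\bbE q(Y)|+\bbE\big|\bbE_\xi q(S^\xi)-\bbE q(Y)\big|\le C\sqrt{d\kappa/n}\,\log n~.
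\]
\end{lem}

\begin{proof}
Since $\kappa\ge d^2$ and $\bbE|Y|^4\le3d^2$, Cauchy--Schwarz gives $\bbE|X_1|^3+\bbE|Y|^3\le3\sqrt{d\kappa}$. Take independent copies $Y_i$ of $Y$, and set
\[
V_k:=n^{-1/2}(Y_1+\cdots+Y_k+X_{k+1}+\cdots+X_n)~.
\]
Then $V_0=S$, $V_n$ is distributed as $Y$, and $|\bbE q(V_0)-\bbE q(V_1)|\le2\sqrt{d/n}$. For $1\le k<n$, integrating out $Y_1,\ldots,Y_k$ replaces $q$ by the smooth function $q_k(z):=\bbE q(z+\sqrt{k/n}\,Y)$. For a unit vector $e$, moving two derivatives onto the Gaussian density shows that
\[
|\partial_e^3q_k(z)|=\frac nk\,\Big|\bbE\Big[\partial_eq\big(z+\sqrt{k/n}\,Y\big)\big((e^\top Y)^2-1\big)\Big]\Big|\le\frac{2n}k~.
\]
Expand $q_k$ to second order around $R:=n^{-1/2}\sum_{i>k+1}X_i$. The vectors $X_{k+1}$ and $Y_{k+1}$ are independent of $R$ and share their first two moments, so only the Taylor remainders survive:
\[
|\bbE q(V_k)-\bbE q(V_{k+1})|
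=\Big|\bbE q_k\Big(R+\frac{X_{k+1}}{\sqrt n}\Big)-\bbE q_k\Big(R+\frac{Y_{k+1}}{\sqrt n}\Big)\Big|
\le\frac{2n}{6k}\cdot\frac{3\sqrt{d\kappa}}{n^{3/2}}=\frac1k\sqrt{\frac{d\kappa}n}~.
\]
Summing over $k$ bounds the first term.

Given the data, $S^\xi$ is distributed as $A^{1/2}Y$, where $A:=n^{-1}\sum_iX_iX_i^\top-\bar X\bar X^\top$. Since $|\sqrt a-1|\le|a-1|$ for each eigenvalue $a$ of $A$,
\[
|\bbE_\xi q(S^\xi)-\bbE q(Y)|\le\|A^{1/2}-I_d\|_F\le\|A-I_d\|_F~,
\]
where $\|\cdot\|_F$ is the Frobenius norm. The right side has expectation at most $\sqrt{\kappa/n}+d/n\le2\sqrt{\kappa/n}$.
\end{proof}

\subsection{Anti-Concentration and Critical Value Validity}

\begin{lem}
\label{lem:anti}
Let $N$ be a seminorm on $\bbR^d$ such that, for some $\beta\ne0$, $N(z)\ge|\beta^\top z|$ for all $z$. Then $F(x):=\bbP(N(Y)\le x)$ satisfies
\[
F(x+\eta)-F(x)\le3\big(\eta\sqrt d/|\beta|\big)^{1/2}\qquad\text{for all }x\in\bbR,\ \eta>0~.
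\]
\end{lem}

\begin{proof}
For $x>0$, a dilation gives $F(x)=(2\pi)^{-d/2}\int_{\{N\le1\}}x^de^{-x^2|z|^2/2}\,dz$. Differentiating and applying Cauchy--Schwarz,
\[
xF'(x)=\bbE\big[(d-|Y|^2)\mathbf 1\{N(Y)\le x\}\big]\le\sqrt{2d}~.
\]
For any $\epsilon>0$, one also has $F(\epsilon)\le\bbP(|\beta^\top Y|\le\epsilon)\le\epsilon/|\beta|$. Treating separately the parts of $(x,x+\eta]$ below and above $\epsilon$ gives $F(x+\eta)-F(x)\le\epsilon/|\beta|+\eta\sqrt{2d}/\epsilon$. Now minimize over $\epsilon$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
(i) Write $T$, $T^\xi$, and $\hat c$ for $T_n(\Gamma(G))$, $T_n^\xi(\Gamma(G))$, and $\hat c_n(\Gamma(G))$, and let $\hat F(x):=\bbP_\xi(T^\xi\le x)$. Take $X$ and $\beta_\psi$ from lemma \ref{lem:reduction}, and define
\[
N(z):=\sup_{\psi\in\Psi}|\beta_\psi^\top z|~,\qquad F(x):=\bbP(N(Y)\le x)~.
\]
Because $X$ has identity covariance, $|\beta_\psi|=\sd_G(\psi-r_\psi)$. By \eqref{eq:sd} and \eqref{eq:remainder}, this lies in $[1/(2K),2K]$ for large $n$. So $N$ is a $2K$-Lipschitz seminorm, and lemma \ref{lem:anti} applies with $|\beta|\ge1/(2K)$.

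Form $S$ and $S^\xi$ from $X_i:=X(Z_i)$. Then $|T-N(S)|\le\sup_\psi|\bbG_nr_\psi|$ and $|T^\xi-N(S^\xi)|\le\sup_\psi|\bbG_n^\xi r_\psi|$. Both bounds have expectation at most $Cn^{-3/22}$ by \eqref{eq:remainder}, and $\sqrt{d\kappa/n}\le n^{-3/22+o(1)}$. Let $\eta:=n^{-1/8}$. For any $(1/\eta)$-Lipschitz $\chi:\bbR\to\bbR$, lemma \ref{lem:gaussian} applied to a multiple of $\chi\circ N$ therefore gives
\[
|\bbE\chi(T)-\bbE\chi(N(Y))|+\bbE\big|\bbE_\xi\chi(T^\xi)-\bbE\chi(N(Y))\big|\le n^{1/8-3/22+o(1)}=o(1)~.
\]
The indicator of $(-\infty,x]$ lies between two such functions that take values in $[0,1]$ and agree with it outside $[x-\eta,x+\eta]$. Since $\eta\sqrt d\le n^{1/11-1/8+o(1)}=o(1)$, lemma \ref{lem:anti} shows that $N(Y)$ falls in this interval with probability $o(1)$, uniformly in $x$. Hence
\begin{equation}
\label{eq:cdf}
\sup_x\Big\{|\bbP(T\le x)-F(x)|+\bbE|\hat F(x)-F(x)|\Big\}=o(1)~.
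\end{equation}

Fix $0<\epsilon<\min(\alpha,1-\alpha)$. As $F$ is continuous, there are $x_\pm>0$ with $F(x_\pm)=1-\alpha\pm\epsilon$. By \eqref{eq:cdf} and Markov's inequality, $\hat F(x_-)<1-\alpha<\hat F(x_+)$ outside an event of probability $o(1)/\epsilon$, and in that case $x_-\le\hat c\le x_+$. Using \eqref{eq:cdf} once more,
\[
|\bbP(T>\hat c)-\alpha|\le\epsilon+o(1)/\epsilon~.
\]
This bound is uniform in $G$ and in the pilot. Average over the pilot, let $n\to\infty$, and then let $\epsilon\to0$.

(ii) If $\Gamma'\subseteq\Gamma''$, then $T_n^\xi(\Gamma')\le T_n^\xi(\Gamma'')$ for every $\xi$, so the quantiles are ordered in the same way.

(iii) Suppose that $T\le\hat c$ and $\Gamma(G)\subseteq\Gamma_{k-1}$. Each $\gamma\in\Gamma(G)$ has $L_\gamma(G)=0$, so \eqref{eq:psi} and part (ii) give
\[
|P_nQ_\gamma|\le|P_GQ_\gamma-L_\gamma(G)|+\frac{\hat\sigma_\gamma}{\sqrt n}\,|\bbG_n\psi_\gamma|
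\le\bar B_\gamma+\frac{\hat\sigma_\gamma}{\sqrt n}\,\hat c_n(\Gamma_{k-1})~.
\]
Thus $\Gamma(G)\subseteq\Gamma_k$. By induction, $\Gamma(G)\subseteq\bigcap_k\Gamma_k$ whenever $T\le\hat c$. Since $\Gamma(G)$ is the graph of $\mu_G$, the band covers on this event, and part (i) completes the proof.
\end{proof}

\end{document}
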